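\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hfill $\square$ \par}
\newcommand{\llangle}{\langle\kern -.23em \langle}
\newcommand{\rrangle}{\rangle\kern -.23em \rangle}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\vs}[2]{\vec{#1}^{(#2)}}
\newcommand{\bs}[2]{\bar{\vec{#1}}^{(#2)}}

\begin{document}

\title{A Short Proof of the Generating Functional Equations
for Iterative Shrinkage-Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mimura used generating functional analysis to express the mean squared error of
iterative shrinkage-thresholding through a scalar process with memory. We give a
short, self-contained proof of his formula. The algorithm depends on the data only
through one Wishart matrix, and during $t$ iterations this matrix can be replaced
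exactly by $t$ explicit rank-one terms. The formula then follows from the law of
large numbers for i.i.d.\ variables. The threshold functions need not be continuous.
\end{abstract}

\section{Introduction}

Compressed sensing \cite{Donoho2006,Candes2005} asks for a sparse vector
$\vec{x}_0\in\mathbb{R}^N$, given a matrix $A\in\mathbb{R}^{M\times N}$ and the noisy
measurements
\begin{equation}
  \vec{y}=A\vec{x}_0+\vec{\omega}.
\end{equation}
Two standard iterative solvers are approximate message passing (AMP)
\cite{Donoho2009} and iterative shrinkage-thresholding (IST) \cite{Daubechies2004}.
For Gaussian $A$, the error of AMP obeys a scalar recursion called state evolution.
Bayati and Montanari \cite{Bayati2011} proved this with Bolthausen's conditioning
method \cite{Bolthausen2014}. IST has no Onsager correction, so its limit remembers
the whole past. Mimura \cite[Proposition~1]{Mimura2011} found this limit by
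generating functional analysis (GFA), assuming concentration and evaluating a saddle
point formally.

Limits of this kind now have several rigorous proofs. Celentano, Montanari and Wu
\cite{Celentano2020} transform a first-order method into an AMP and invoke state
evolution. Gerbelot et al.\ \cite{Gerbelot2022} apply the conditioning method
directly. There are also leave-$k$-out, cavity and interpolation proofs
\cite{Han2024,Dandi2026,Bosch2026}, which estimate derivatives of the iterates. The
simplest proof we know is that of Reeves \cite{Reeves2025}. He symmetrizes the
iteration, couples it explicitly to a conditionally Gaussian process, and concludes
with a Lipschitz stability estimate. Discontinuous nonlinearities are covered by
Yang's tensor programs \cite{Yang2020} and, for AMP, by \cite{Ranasinghe2026}.

These works treat larger classes of algorithms than we do, and several give rates.
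Even when specialized to IST, however, they handle the products with $A$ and with
$A^\top$ as separate steps. They therefore prove a limit theorem for the residuals in
$\mathbb{R}^M$ jointly with one for the estimates in $\mathbb{R}^N$. Each has its own
noise covariance and memory kernel, and the residual process must be eliminated
afterwards to reach Mimura's equations.

Our proof never analyzes the residuals. IST is unchanged when the measurements are
rotated, and a suitable rotation leaves only $t$ measurements that matter in $t$
iterations. This gives an exact recursion in which $A$ no longer appears, and one
change of variables turns Mimura's equations into the same recursion. We need no
formula for $A$ conditioned from both sides, no symmetrization, no bound on the norm
of $A$, no concentration inequality and no derivative.

The rotation itself is known. It is the Bartlett decomposition \cite{Bartlett1933} in
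an adaptively chosen basis, a device used for query lower bounds by Braverman et al.\
\cite{Braverman2020} and, for rectangular factors, in \cite{Amsel2024,Zhang2026}. Lu
\cite{Lu2021} simulates IST with adaptive reflections on both sides of $A$. Coupling
through Gram--Schmidt vectors and a Cholesky factor appears in \cite{Reeves2025}. What
we add is the observation that the GFA equations are the adaptive Bartlett
decomposition with empirical averages replaced by expectations. None of these results
is assumed below.

Section II fixes the model, and Section III states the result and the idea of the
proof. Section IV checks a solvable case, and Section V concludes. The Appendix
contains the complete proof.

\section{Settings and Algorithms}

As in \cite{Mimura2011}, $\vec{x}_0$, $A$ and $\vec{\omega}$ are independent and have
i.i.d.\ entries. An entry of $\vec{x}_0$ is $\mathcal{N}(0,1)$ with probability
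$\rho$ and zero otherwise. The entries of $A$ are $\mathcal{N}(0,M^{-1})$, and
$\vec{\omega}=\sigma_\omega\vec{w}$ with $\vec{w}$ standard Gaussian and
$\sigma_\omega\ge0$. The number $t$ of iterations is fixed, and $N\to\infty$ with
$M/N\to\delta\in(0,\infty)$. We assume $M,N>t$.

\begin{definition}
A \emph{threshold function} is a Borel map $\eta:\mathbb{R}\to\mathbb{R}$ with
$|\eta(u)|\le b(1+|u|)$ for some constant $b$. It acts on vectors entry by entry.
\qed
\end{definition}

No class of functions is specified in \cite{Mimura2011}, but some growth condition is
needed for the error to be finite. Ours admits every Lipschitz function and every
shrinkage rule $|\eta(u)|\le|u|$, in particular soft and hard thresholding.

\begin{definition}
Given $c>0$ and threshold functions $\eta_s$, IST sets $\vs{x}{0}=\vec{0}$ and
\begin{align}
  \vs{u}{s}&=\vs{x}{s}+c^{-1}A^\top(\vec{y}-A\vs{x}{s}),\notag\\
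  \vs{x}{s+1}&=\eta_s(\vs{u}{s})
\end{align}
for $s=0,\dots,t-1$. \qed
\end{definition}

\section{Analysis}

We want the limit of the mean squared error (MSE) per component. It is described by
the following scalar process. Vectors and matrices in time are indexed by
$0,\dots,t-1$, and $\vec{1}$ is the all-ones vector.

\begin{definition}\label{def:eff}
Given numbers $m^{(s)}$, $C^{(s,s')}$ and a strictly lower triangular matrix $G$, put
$F=I+(c\delta)^{-1}G$ and
\begin{align}
  D^{(s,s')}&=\sigma_\omega^2+\delta^{-1}[\rho-m^{(s)}-m^{(s')}+C^{(s,s')}],\notag\\
  R&=c^{-2}F^{-1}D(F^{-1})^\top,\label{eq:R}\\
  \Gamma&=c^{-1}(c-1)I+c^{-1}F^{-1}(c\delta)^{-1}G,\notag\\
  \hat{k}^{(s)}&=c^{-1}\det\Lambda_{[s]},\notag
\end{align}
where $\Lambda_{[s]}$ is $F^\top$ with row $s$ replaced by ones. Let $X_0$ have the
law of an entry of $\vec{x}_0$, and let $V\sim\mathcal{N}(\vec{0},R)$ be independent
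of it. The \emph{effective process} is $X^{(0)}=0$,
\begin{align}
  U^{(s)}&=X_0\hat{k}^{(s)}+V^{(s)}+(\Gamma X)^{(s)},\notag\\
  X^{(s+1)}&=\eta_s(U^{(s)}).\label{eq:eff}
\end{align}
Expectation over this process is written $\llangle\cdots\rrangle$. \qed
\end{definition}

\begin{proposition}\label{prop:main}
Let $\eta_0,\dots,\eta_{t-1}$ be arbitrary threshold functions, and let $(m,C,G)$
solve
\begin{align}
  m^{(s)}&=\llangle X_0X^{(s)}\rrangle,\quad
  C^{(s,s')}=\llangle X^{(s)}X^{(s')}\rrangle,\label{eq:mC}\\
  G^{(s,s')}&=\llangle X^{(s)}(R^{-1}V)^{(s')}\rrangle\,\mathbb{I}(s>s'),\label{eq:G}
\end{align}
with $s,s'\le t$ in (\ref{eq:mC}) and $s,s'<t$ in (\ref{eq:G}). Then
$N^{-1}\vec{x}_0\cdot\vs{x}{s}\to m^{(s)}$ and
$N^{-1}\vs{x}{s}\cdot\vs{x}{s'}\to C^{(s,s')}$ in $L^1$, and
\begin{equation}
  N^{-1}\mathbb{E}\|\vec{x}_0-\vs{x}{t}\|_2^2\to\rho-2m^{(t)}+C^{(t,t)}.
  \label{eq:MSE}
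\end{equation}
\qed
\end{proposition}

This is Proposition~1 of \cite{Mimura2011} with one misprint corrected. There, $G$
and $G^\top$ are interchanged in (\ref{eq:R}), and Section IV shows that the printed
order cannot hold. As in \cite{Mimura2011}, equation (\ref{eq:G}) presupposes that
$R$ is invertible. Appendix E shows that a unique such solution exists whenever
$\rho+\sigma_\omega^2>0$ and no $\eta_s$ is almost everywhere constant.

The proof starts by treating the noise as one more column of the matrix. Put
\[
  H=[\sqrt{M}A,\ \vec{w}],\qquad
  \vs{e}{s}=\begin{pmatrix}\vec{x}_0-\vs{x}{s}\\ \sigma_\omega\sqrt{M}\end{pmatrix}.
\]
Then $H$ is an $M\times(N+1)$ standard Gaussian matrix, and
$H\vs{e}{s}=\sqrt{M}(\vec{y}-A\vs{x}{s})$. If $J$ deletes the last coordinate, IST
reads
\begin{equation}
  \vs{u}{s}=\vs{x}{s}+(cM)^{-1}JH^\top H\vs{e}{s}.\label{eq:IST}
\end{equation}
Only $H^\top H$ occurs, so we may multiply $H$ on the left by any orthogonal matrix.
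We arrange that $\vs{e}{s}$ is orthogonal to all rows but the first $s+1$. Each of
these rows turns out to be a Gram--Schmidt vector of the errors plus a fresh Gaussian
vector, up to a negligible term. The overlap of the current error with the earlier
Gaussian vectors produces the retarded self-interaction in (\ref{eq:eff}).

\section{Example}

Take $\eta_s(u)=u$, $c=1$, $\sigma_\omega=0$, $\rho>0$, $t=2$ and
$\alpha=1/\delta>1$. Then $X^{(1)}=X_0+V^{(0)}$, so $G^{(1,0)}=1$ and
$D=\alpha\,\mathrm{diag}(\rho,R^{(0,0)})$.

Equation (\ref{eq:R}) gives $R^{(0,0)}=\alpha\rho$, and the limiting MSEs after one
and two steps are $\rho\alpha$ and $\rho(2\alpha^2+\alpha^3)$. For an independent
check, note that $\vec{x}_0-\vs{x}{s}=(I-A^\top A)^s\vec{x}_0$. The second and fourth
central moments of the Marchenko--Pastur law are indeed $\alpha$ and
$2\alpha^2+\alpha^3$.

The order printed in \cite{Mimura2011} would instead require
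$R^{(0,0)}=\alpha\rho+\alpha^3R^{(0,0)}$, which has no nonnegative solution.

\section{Summary}

We proved the GFA formula for IST from the rotation invariance of Gaussian matrices
and the law of large numbers. The proof allows noiseless measurements and
discontinuous thresholds. It is short because the residual enters IST linearly, so
that only a Wishart matrix is involved. It does not cover algorithms that apply a
nonlinear function to the entries of the residual.

\appendix

On both $\mathbb{R}^N$ and $\mathbb{R}^{N+1}$ we use
$\langle\vec{p},\vec{p}'\rangle=M^{-1}\vec{p}\cdot\vec{p}'$ and its norm $\|\cdot\|$.
The Euclidean norm is $\|\cdot\|_2$. Limits of random variables are in probability,
and $\vec{p}\simeq\vec{p}'$ means $\|\vec{p}-\vec{p}'\|\to0$.

\subsection{Reduction to $t$ rows}

Let $\vs{q}{0},\vs{q}{1},\dots$ be the Gram--Schmidt orthonormalization of
$\vs{e}{0},\vs{e}{1},\dots$ for $\langle\cdot,\cdot\rangle$. If $\vs{e}{s}$ lies in
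the span of the earlier $\vs{q}{r}$, choose a unit vector $\vs{q}{s}$ orthogonal to
them by a fixed measurable rule. Let $P_s$ be the orthogonal projection onto
$\{\vs{q}{0},\dots,\vs{q}{s}\}^\perp$, with $P_{-1}=I$. Thus $P_s\vs{e}{s}=\vec{0}$.

\begin{lemma}\label{lem:rows}
On an enlarged probability space there are
$\vs{g}{s}\sim\mathcal{N}(\vec{0},I_{N+1})$ and $\chi_s\ge0$, $s<t$, independent of
each other and of $\vec{x}_0$, such that $M\chi_s^2$ is chi-squared with $M-s$ degrees
of freedom and
\begin{align}
  \vs{u}{s}&=\vs{x}{s}+\frac1c\sum_{r\le s}
     \langle\vs{e}{s},\vs{a}{r}\rangle\,J\vs{a}{r},\label{eq:rows}\\
  \vs{a}{r}&=\chi_r\vs{q}{r}+P_r\vs{g}{r}.\notag
\end{align}
\end{lemma}

\emph{Proof.}
Let $\mathcal{F}_s$ be generated by $\vec{x}_0$ and $(\chi_r,\vs{g}{r})_{r<s}$. We
construct the variables inductively so that $\vs{x}{0},\dots,\vs{x}{s}$ are
$\mathcal{F}_s$-measurable and
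\begin{equation}
  H^\top H=\sum_{r<s}\vs{a}{r}(\vs{a}{r})^\top+(H_sP_{s-1})^\top H_sP_{s-1},
  \label{eq:peel}
\end{equation}
where $H_s$ is an $(M-s)\times(N+1)$ standard Gaussian matrix independent of
$\mathcal{F}_s$. For $s=0$ take $H_0=H$.

Condition on $\mathcal{F}_s$, which fixes $\vs{q}{s}$ and $P_s$. The vector
$\vec{h}=H_s\vs{q}{s}/\sqrt{M}$ is standard Gaussian. It is independent of $H_sP_s$
because $P_s\vs{q}{s}=\vec{0}$. Put $\chi_s=\|\vec{h}\|_2/\sqrt{M}$, and let $O$ be an
orthogonal matrix, depending only on $\vec{h}$, with
$O\vec{h}=(\|\vec{h}\|_2,0,\dots,0)^\top$. Let $\tilde{H}$ be a fresh standard
Gaussian matrix of the size of $H_s$. By rotation invariance,
\[
  OH_sP_s+\tilde{H}(I-P_s)
\]
is standard Gaussian and independent of $(\mathcal{F}_s,\vec{h})$. Call its first row
$(\vs{g}{s})^\top$ and its remaining rows $H_{s+1}$. Since
$P_{s-1}=M^{-1}\vs{q}{s}(\vs{q}{s})^\top+P_s$, we get
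\[
  OH_sP_{s-1}=\begin{pmatrix}(\vs{a}{s})^\top\\ H_{s+1}P_s\end{pmatrix}.
\]
As $O^\top O=I$, this proves (\ref{eq:peel}) for $s+1$. Inserting it in
(\ref{eq:IST}) and using $P_s\vs{e}{s}=\vec{0}$ gives (\ref{eq:rows}). In particular,
$\vs{x}{s+1}$ is $\mathcal{F}_{s+1}$-measurable. \qed

\subsection{The effective process has the same form}

Put $E=X_0\vec{1}-X$. By (\ref{eq:mC}),
\begin{equation}
  D=\sigma_\omega^2\vec{1}\vec{1}^\top+\delta^{-1}\llangle EE^\top\rrangle .
  \label{eq:D}
\end{equation}
Since $R$ is invertible, $D$ is positive definite. Let $D=LL^\top$ be its Cholesky
factorization, and put $Q=L^{-1}E$ and $T=F^{-1}L$. The matrix $T$ is lower triangular
with positive diagonal, and $R=c^{-2}TT^\top$. Hence $V=c^{-1}TZ$, where $Z$ is
standard Gaussian and independent of $X_0$.

\begin{lemma}\label{lem:eff}
The effective process satisfies
\begin{equation}
  U=X+\frac1c\,T(Q+Z),\qquad T=L-\frac1\delta\llangle XZ^\top\rrangle .
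  \label{eq:T}
\end{equation}
\end{lemma}

\emph{Proof.}
Cramer's rule and $\det F=1$ give $\hat{k}=c^{-1}F^{-1}\vec{1}$. Substituting
$(c\delta)^{-1}G=F-I$ gives $\Gamma=I-c^{-1}F^{-1}$. So (\ref{eq:eff}) reads
$U=X+c^{-1}F^{-1}E+V$, which is the first identity.

Next, $\llangle X(R^{-1}V)^\top\rrangle=c\llangle XZ^\top\rrangle T^{-1}$. This matrix
is strictly lower triangular, because $X^{(s)}$ depends only on $X_0$ and
$(Z^{(r)})_{r<s}$. By (\ref{eq:G}) it equals $G$. Therefore
$L=FT=T+\delta^{-1}\llangle XZ^\top\rrangle$. \qed

\subsection{Proof of Proposition \ref{prop:main}}

At each site $n\le N$, run the effective process with $X_0=x_{0,n}$ and
$Z^{(r)}=g_n^{(r)}$. This gives $N$ i.i.d.\ square-integrable copies of it. Collect
their values of $X^{(s)}$ and $U^{(s)}$ in vectors $\bs{x}{s}$ and $\bs{u}{s}$. Define
$\bs{e}{s}$ like $\vs{e}{s}$, with $\bs{x}{s}$ in place of $\vs{x}{s}$, and put
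$\bs{q}{s}=\sum_{r\le s}(L^{-1})^{(s,r)}\bs{e}{r}$. By Lemma~\ref{lem:eff},
\begin{equation}
  \bs{u}{s}=\bs{x}{s}+\frac1c\sum_{r\le s}T^{(s,r)}J(\bs{q}{r}+\vs{g}{r}).
  \label{eq:bar}
\end{equation}

We show by induction that $\vs{x}{s}\simeq\bs{x}{s}$ for $s\le t$. Both vanish at
$s=0$. Suppose that the claim holds up to some $s<t$, and let $r,r'\le s$. Then
$\vs{e}{r}\simeq\bs{e}{r}$. The law of large numbers, the Cauchy--Schwarz inequality
and (\ref{eq:D}) give
\begin{align*}
  \langle\vs{e}{r},\vs{e}{r'}\rangle&\to D^{(r,r')},\\
  \langle\vs{e}{s},\vs{g}{r}\rangle&\to-\delta^{-1}\llangle X^{(s)}Z^{(r)}\rrangle .
\end{align*}
In the second line we used $\llangle X_0Z^{(r)}\rrangle=0$, and the last coordinate
contributes only $\sigma_\omega g^{(r)}_{N+1}/\sqrt{M}$.

The Gram--Schmidt coefficients form the Cholesky factor of the Gram matrix, and this
factor is continuous at positive definite matrices. Hence
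\[
  \langle\vs{e}{r},\vs{q}{r'}\rangle\to L^{(r,r')},\qquad\vs{q}{r}\simeq\bs{q}{r}.
\]
Moreover $\chi_r\to1$, and $\mathbb{E}\|(I-P_r)\vs{g}{r}\|^2=(r+1)/M$ because $P_r$ is
$\mathcal{F}_r$-measurable. With the second identity in (\ref{eq:T}), we obtain
\[
  \vs{a}{r}\simeq\bs{q}{r}+\vs{g}{r},\qquad
  \langle\vs{e}{s},\vs{a}{r}\rangle\to T^{(s,r)} .
\]
Comparing (\ref{eq:rows}) with (\ref{eq:bar}) shows that $\vs{u}{s}\simeq\bs{u}{s}$.
It follows that
\begin{equation}
  \eta_s(\vs{u}{s})\simeq\eta_s(\bs{u}{s}).\label{eq:eta}
\end{equation}
This is immediate for Lipschitz $\eta_s$, and Appendix D proves it in general. The
induction is complete.

By the law of large numbers, the limits in Proposition~\ref{prop:main} now hold in
probability. To pass to expectations, note that (\ref{eq:rows}) and the growth
condition bound $\|\vs{x}{s+1}\|$ by a constant times
\[
  \bigl(1+\|\vec{x}_0\|+\|\vs{x}{s}\|\bigr)
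  \Bigl(1+\sum_{r\le s}(\chi_r^2+\|\vs{g}{r}\|^2)\Bigr).
\]
By Jensen's inequality, each moment of $\|\vec{x}_0\|$, $\chi_r$ and $\|\vs{g}{r}\|$
is bounded uniformly in $N$. By induction and Cauchy--Schwarz, so is each moment of
$\|\vs{x}{s}\|$. The overlaps are therefore uniformly integrable and converge in
$L^1$. Expanding the square gives (\ref{eq:MSE}). \qed

\subsection{Threshold functions that are not Lipschitz}

We prove (\ref{eq:eta}) within the induction step above, writing $\vec{u}$ and
$\bar{\vec{u}}$ for $\vs{u}{s}$ and $\bs{u}{s}$. As in \cite{Yang2020}, the newest
Gaussian vector supplies the smoothness that $\eta_s$ lacks.

Since $P_s\vs{e}{s}=\vec{0}$, equation (\ref{eq:rows}) has the form
$\vec{u}=\vec{\mu}+\tau JP_s\vs{g}{s}$. Here $\vec{\mu}$ and
$\tau=c^{-1}\chi_s\langle\vs{e}{s},\vs{q}{s}\rangle$ are determined by
$(\mathcal{F}_s,\chi_s)$, and $\tau\to c^{-1}L^{(s,s)}>0$. As
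$\mathrm{tr}(I-P_s)=s+1\le t$, at most $2t$ diagonal entries of $P_s$ are below $1/2$.
At every other site, $u_n$ is conditionally Gaussian with variance at least
$\tau^2/2$. So for bounded Borel $\phi$, on the event $\tau>0$,
\begin{equation}
  \mathbb{E}\bigl[\|\phi(\vec{u})\|^2\bigm|\mathcal{F}_s,\chi_s\bigr]
  \le\frac{N}{M\tau}\int\phi^2+\frac{2t}{M}\sup\phi^2 .\label{eq:dens}
\end{equation}
Likewise, $U^{(s)}$ is $c^{-1}L^{(s,s)}Z^{(s)}$ plus an independent variable. Its
density is bounded, so $\mathbb{E}\|\phi(\bar{\vec{u}})\|^2=O(\int\phi^2)$.

For $k\ge1$, choose a compactly supported Lipschitz function $f$ such that
$\phi=\eta_s\mathbb{I}_{[-2k,2k]}-f$ has $\int\phi^2\le1/k$. The growth condition
gives $|\eta_s-f|\le|\phi|+\psi$, where $\psi(u)=4b\max(|u|-k,0)$ is Lipschitz. Thus
\begin{align*}
  \|\eta_s(\vec{u})-\eta_s(\bar{\vec{u}})\|
  \le{}&\|f(\vec{u})-f(\bar{\vec{u}})\|\\
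  &+\|\phi(\vec{u})\|+\|\phi(\bar{\vec{u}})\|\\
  &+\|\psi(\vec{u})\|+\|\psi(\bar{\vec{u}})\| .
\end{align*}
Let $N\to\infty$. The first term tends to zero. By the two density bounds and Markov's
inequality, each $\phi$-term exceeds a given $\varepsilon>0$ with probability at most
$O(1/(k\varepsilon^2))+o(1)$. Both $\psi$-terms tend to
$(\delta^{-1}\llangle\psi(U^{(s)})^2\rrangle)^{1/2}$, which vanishes as $k\to\infty$
by dominated convergence. Letting $k\to\infty$ proves (\ref{eq:eta}). \qed

\subsection{Solvability of the equations}

This part is not used above. It shows that the equations have a unique solution with
invertible $R$ if $\rho+\sigma_\omega^2>0$ and no $\eta_s$ is almost everywhere
constant.

Equations (\ref{eq:D}) and (\ref{eq:T}) form an explicit recursion. Given
$X^{(0)},\dots,X^{(s)}$ as functions of $X_0$ and $(Z^{(r)})_{r<s}$, they determine the
block $D_s$ of $D$ with indices up to $s$. If $D_s$ is positive definite, they then
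determine row $s$ of $L$ and $T$, and hence $U^{(s)}$ and $X^{(s+1)}$.

We have $D_0=\sigma_\omega^2+\rho/\delta>0$. Suppose that $D_s$ is positive definite.
Given $X_0$ and $(Z^{(r)})_{r<s}$, the variables $E^{(0)},\dots,E^{(s)}$ are fixed,
whereas $U^{(s)}$ is a nondegenerate Gaussian, so $E^{(s+1)}$ has positive variance.
By (\ref{eq:D}), a null vector of $D_{s+1}$ must then have last entry zero, and so it
vanishes. Thus the recursion never stops.

Finally, set $G=c\llangle XZ^\top\rrangle T^{-1}$ and $V=c^{-1}TZ$, and define $m,C$
by (\ref{eq:mC}). Then $FT=L$, so $V$ has the invertible covariance (\ref{eq:R}). The
identities in the proof of Lemma~\ref{lem:eff} give (\ref{eq:eff}) and (\ref{eq:G}).
Conversely, that lemma shows that every solution arises from this recursion. \qed

\begin{thebibliography}{99}

\bibitem{Donoho2006}
D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52,
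pp.~1289--1306, 2006.

\bibitem{Candes2005}
E.~J. Cand\`es and T.~Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf.
Theory}, vol.~51, pp.~4203--4215, 2005.

\bibitem{Donoho2009}
D.~L. Donoho, A.~Maleki and A.~Montanari, ``Message-passing algorithms for compressed
sensing,'' \emph{Proc. Natl. Acad. Sci.}, vol.~106, pp.~18914--18919, 2009.

\bibitem{Daubechies2004}
I.~Daubechies, M.~Defrise and C.~De~Mol, ``An iterative thresholding algorithm for
linear inverse problems with a sparsity constraint,'' \emph{Comm. Pure Appl. Math.},
vol.~57, pp.~1413--1457, 2004.

\bibitem{Bayati2011}
M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with
applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57,
pp.~764--785, 2011.

\bibitem{Bolthausen2014}
E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the
Sherrington--Kirkpatrick model,'' \emph{Comm. Math. Phys.}, vol.~325, pp.~333--366,
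2014.

\bibitem{Mimura2011}
K.~Mimura, ``Generating functional analysis of iterative algorithms for compressed
sensing,'' arXiv:1106.0086, 2011.

\bibitem{Celentano2020}
M.~Celentano, A.~Montanari and Y.~Wu, ``The estimation error of general first order
methods,'' arXiv:2002.12903, 2020.

\bibitem{Gerbelot2022}
C.~Gerbelot, E.~Troiani, F.~Mignacco, F.~Krzakala and L.~Zdeborov\'a, ``Rigorous
dynamical mean field theory for stochastic gradient descent methods,''
arXiv:2210.06591, 2022.

\bibitem{Han2024}
Q.~Han, ``Entrywise dynamics and universality of general first order methods,''
arXiv:2406.19061, 2024.

\bibitem{Dandi2026}
Y.~Dandi, D.~Gamarnik, F.~Pernice and L.~Zdeborov\'a, ``Rigorous asymptotics for
first-order algorithms through the dynamical cavity method,'' arXiv:2603.14573, 2026.

\bibitem{Bosch2026}
D.~Bosch, ``A frozen Gaussian comparison for high-dimensional training dynamics,''
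arXiv:2612.20275, 2026.

\bibitem{Reeves2025}
G.~Reeves, ``Dimension-free bounds for generalized first-order methods via Gaussian
coupling,'' arXiv:2508.10782, 2025.

\bibitem{Yang2020}
G.~Yang, ``Tensor programs III: Neural matrix laws,'' arXiv:2009.10685, 2020.

\bibitem{Ranasinghe2026}
K.~R.~R. Ranasinghe, T.~Takahashi and G.~T.~F. de~Abreu, ``On the state evolution of
approximate message passing with discontinuous denoisers,'' arXiv:2610.08256, 2026.

\bibitem{Bartlett1933}
M.~S. Bartlett, ``On the theory of statistical regression,'' \emph{Proc. Roy. Soc.
Edinburgh}, vol.~53, pp.~260--283, 1933.

\bibitem{Braverman2020}
M.~Braverman, E.~Hazan, M.~Simchowitz and B.~Woodworth, ``The gradient complexity of
linear regression,'' arXiv:1911.02212, 2019.

\bibitem{Amsel2024}
N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco and C.~Musco,
``Fixed-sparsity matrix approximation from matrix-vector products,''
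arXiv:2402.09379, 2024.

\bibitem{Zhang2026}
H.~Zhang et al., ``Matrix-vector complexity of low-rank approximation,''
arXiv:2609.35840, 2026.

\bibitem{Lu2021}
Y.~M. Lu, ``Householder Dice: A matrix-free algorithm for simulating dynamics on
Gaussian and random orthogonal ensembles,'' arXiv:2101.07464, 2021.

\end{thebibliography}

\end{document}
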